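\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal A}

\title{Solutions of large amplitude and cycles with a ``short'' period\\ in the generalized Hutchinson model of a neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the neuron model $\dot u=\lambda f(u(t-1))u$ for large $\lambda$. The function $f$ has bounded variation, is positive for $u<1$ and negative for $u>1$, and flattens out at a power rate to the values $1$ at zero and $-a<0$ at infinity. It need not be monotone. Preobrazhenskaia and Preobrazhenskii classified the solutions for a relay function $f$ and initial functions with two zeros of $\ln u$. We allow any finite number of zeros and prove a dichotomy: a positive solution either eventually stays between $\lambda^{-C}$ and $\lambda^{C}$, or converges to one of a family of relaxation cycles. All these cycles but one have a period shorter than the delay and are unstable. If $f\in C^1$ and $f'(1)<0$, convergence to a cycle holds for every initial function with at most $c\lambda/\ln^2\lambda$ zeros. If, moreover, $f$ is constant near zero and near infinity, then $c\lambda$ zeros are allowed and the cycle is reached in finite time.
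\end{abstract}

\section{Introduction}

The generalized Hutchinson equation \cite{KMR}
\begin{equation}\label{eq_u}
\dot u=\lambda f(u(t-1))u,\qquad f(0)=1,\quad f(+\infty)=-a<0,
\end{equation}
is a phenomenological model of a neuron with membrane potential $u>0$. The parameter $\lambda$ is large. In the variable $x=\lambda^{-1}\ln u$ the equation reads
\begin{equation}\label{eq_x}
\dot x=f\bigl(e^{\lambda x(t-1)}\bigr).
\end{equation}
If $f$ equals $1$ for $u\le1$ and $-a$ for $u>1$, then $\lambda$ drops out and we obtain the relay equation
\begin{equation}\label{eq_relay}
\dot x=R(x(t-1)),\qquad R(x)=\begin{cases}1,&x\le0,\\-a,&x>0.\end{cases}
\end{equation}
Put $t_0=(a+1)/a$ and $T_0=(a+1)^2/a$. Let $x_0$ be the continuous $T_0$-periodic function with $x_0(0)=0$ and slopes $1$, $-a$, $1$ on $[0,1]$, $[1,t_0+1]$, $[t_0+1,T_0]$. Equation \eqref{eq_relay} has the periodic solutions
\begin{equation}\label{xn}
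x_n(t)=\frac{x_0((1+nT_0)t)}{1+nT_0}\quad\text{of period}\quad T_n=\frac{T_0}{1+nT_0},\qquad n=0,1,\dots
\end{equation}

Preobrazhenskaia and Preobrazhenskii \cite{PP} considered \eqref{eq_relay} with initial functions that vanish at $0$ and change sign at two points $-\theta<-\tau$. Their main theorem says that one pair $(\theta,\tau)$ produces the ``short'' cycle $x_1$, while every other pair leads to $x_0$ in finite time. They also showed that $x_1$ is unstable, and asked about an arbitrary number of zeros. For the relay equation itself, much of the answer is in the control literature. By the work of Fridman, Fridman and Shustin \cite{FFS}, a solution with finitely many initial zeros eventually coincides with a shift of some $x_n$, and only $x_0$ is stable. Infinitely many zeros were treated by Shustin \cite{Sh}, Akian and Bliman \cite{AB}, and Nussbaum and Shustin \cite{NS}.

Less is known about equation \eqref{eq_x}, of which \eqref{eq_relay} is an idealization. For smooth $f$ and large $\lambda$ it has a stable cycle close to $x_0$ \cite{KMR}. Xie \cite{Xie} proved uniqueness and stability of the slowly oscillating cycle for equations of this type. Kennedy \cite{Ke} studied the stability of individual cycles for steplike feedback. For smooth strictly monotone feedback the Poincar\'e--Bendixson theorem holds \cite{MS}, and rapid oscillations are rare \cite{MW}. Without monotonicity, scalar equations with negative feedback can have stable rapid oscillations \cite{IL} and chaotic solutions \cite{LW}. We know of no earlier classification of the solutions of \eqref{eq_x} for non-monotone $f$.

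Our aim is to extend the classification from \eqref{eq_relay} to \eqref{eq_x}, without monotonicity and uniformly in the number of zeros. Throughout the paper we assume the following.
\begin{itemize}
\item[(A)] The function $f$ has bounded variation on $(0,\infty)$, and $(u-1)f(u)<0$ for $u\ne1$.
\item[(B)] $f(0+)=1$ and $f(+\infty)=-a<0$. For all sufficiently small and all sufficiently large $u$, the function $f$ is of class $C^1$ and $|uf'(u)|\le\mathrm{const}\cdot\min(u,1/u)^\sigma$, where $\sigma>0$.
\end{itemize}
Examples are the relay function and $f(u)=(1-u)(1+bu)/(1+bu^2/a)$ with $b>1$, which is not monotone. We call $f$ \emph{saturated} if it is constant near zero and near infinity, and we put
\[
K=1\ \text{ if $f$ is saturated},\qquad K=\ln\lambda\ \text{ otherwise}.
\]

The paper is organized as follows; $\lambda$ is large in all three theorems. Section~\ref{sec_zeros} collects facts about zeros. In Section~\ref{sec_large} we construct cycles of \eqref{eq_x} close to $x_n$ for $n\le c\lambda/K$. We prove that a solution with finitely many initial zeros and $\limsup|x|>CK/\lambda$ converges to one of them (Theorem~\ref{th_main}). In Section~\ref{sec_few} we show that, for $f\in C^1$ with $f'(1)<0$, the amplitude condition holds automatically if there are at most $c\lambda/K^2$ initial zeros (Theorem~\ref{th_few}). In Section~\ref{sec_unst} we prove that the cycles with $n\ge1$ are unstable. If $f\in C^1$ has only isolated critical points, they attract only a meagre set of initial functions (Theorem~\ref{th_unst}).

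\section{Zeros of solutions of equation (\ref{eq_x})}\label{sec_zeros}

Initial functions are continuous, and solutions are obtained from them by integration step by step. We first rescale so that $f$ differs noticeably from the relay only in a strip of fixed width. For a constant $K_0\ge1$ put
\[
L=\frac{\lambda}{K_0K},\qquad y(t)=Lx(t/L),\qquad g(y)=f\bigl(e^{K_0Ky}\bigr).
\]
Then \eqref{eq_x} becomes
\begin{equation}\label{eq_y}
\dot y=g(y(t-L)).
\end{equation}
By (A) and (B) we can fix $K_0$ and $M\ge1$ so that, for all large $\lambda$,
\begin{equation}\label{hyp}
\begin{gathered}
yg(y)<0\ \text{ for }y\ne0,\qquad |g|\le M,\qquad \operatorname{Var}g\le M,\\
|g(y)-R(y)|\le\eps\ \text{ and }\ |g'(y)|\le\eps\ \text{ for }|y|\ge1,\qquad \eps\le L^{-40}.
\end{gathered}
\end{equation}
Here $\eps=0$ if $f$ is saturated and $\eps=\lambda^{-40}$ otherwise. In statements about \eqref{eq_y}, the positive constants $c$, $C$ and those implied by $O(\cdot)$ depend only on $a$ and $M$. They may change from line to line, and $L$ is assumed to exceed such a constant.

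The next two propositions are forms of the well-known properties of the number of zeros; see \cite{MP}. We include proofs because $g$ is not assumed smooth.

\begin{proposition}\label{pr_zeros}
Let $y$ be continuous on $[-L,\infty)$ and locally Lipschitz on $[0,\infty)$. Suppose that $\dot y(t)y(t-L)<0$ for almost all $t>0$ with $y(t-L)\ne0$, and that $y$ has $N<\infty$ zeros on $[-L,0]$. Then $y$ changes sign at most $N+1$ times on any interval of length $L$. Moreover, either $|y|$ is eventually positive and decreasing, or there is an integer $0\le n\le N/2$ such that all sufficiently late zeros can be numbered to satisfy
\begin{equation}\label{interlace}
(-1)^ky>0\ \text{ on }(z_k,z_{k+1}),\qquad z_{k+2n}<z_k+L<z_{k+2n+1}.
\end{equation}
This holds for every $L>0$.
\end{proposition}

\begin{proof}
By the method of steps, the zeros are isolated. Let $\eta_1<\eta_2<\dots$ be the sign changes, and put $\eta_0=-L$. The points $\eta_j+L$ divide $[0,\infty)$ into intervals of strict monotonicity, and those with $j\ge1$ are strict extrema. Hence each $\eta_m>0$ satisfies $\eta_r<\eta_m-L<\eta_{r+1}$ for some $r=r(m)$, and $r(m)$ is strictly increasing.

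The number $m-r(m)$ counts the sign changes in $[\eta_m-L,\eta_m]$. It is nonincreasing, at most $N+1$, and odd, because $y$ has opposite signs just after $\eta_r$ and just after $\eta_m$. This proves the first claim. If there are finitely many sign changes, $|y|$ eventually decreases strictly. Otherwise $m-r(m)$ is eventually equal to some $2n+1$. Then every late interval of monotonicity contains a sign change and so no other zero. This gives \eqref{interlace}.
\end{proof}

We call $n$ the \emph{index} of the solution. The solution \eqref{xn} has index $n$.

\begin{proposition}\label{pr_finite}
If $g$ is locally Lipschitz, then a solution of \eqref{eq_y} that does not tend to zero has finitely many zeros on some interval $[t-L,t]$, $t\ge0$.
\end{proposition}

\begin{proof}
Suppose that for every $t>L$ the zeros have an accumulation point $t_*\in[t-L,t]$. By Rolle's theorem, $t_*-L,\dots,t_*-jL$ are accumulation points too, where $j=\lceil t_*/L\rceil$. Let $\Lambda=\sup|g(v)/v|$. Integrating the equation $j$ times, starting from these zeros, gives $|y(t)|\le\frac{(\Lambda L)^j}{j!}\max_{[-L,L]}|y|$. Hence $y(t)\to0$.
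\end{proof}

\section{Solutions of equation (\ref{eq_x}) with a large amplitude}\label{sec_large}

\begin{theorem}\label{th_main}
Let $f$ satisfy {\rm(A)} and {\rm(B)}. There are $c,C,\lambda_0>0$, depending only on $f$, such that the following holds for $\lambda\ge\lambda_0$.
\begin{enumerate}
\item For every integer $0\le n\le c\lambda/K$, equation \eqref{eq_x} has a periodic solution $x_{n,\lambda}$ of index $n$. Its period is $T_n+O(\lambda^{-3})$, and $x_{n,\lambda}=x_n+O(K/\lambda)$ on $[0,T_n]$, uniformly in $n$.
\item Let $x$ be a solution whose initial function has $N$ zeros on $[-1,0]$. Here $N$ is any finite number, and $N=\infty$ is allowed if $f$ is locally Lipschitz. Then either
\begin{equation}\label{small}
\limsup_{t\to\infty}|x(t)|\le CK/\lambda,
\end{equation}
or there are $n\le\min(N/2,\,c\lambda/K)$ and $\tilde t$ such that $x(t)-x_{n,\lambda}(t-\tilde t)\to0$ exponentially.
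\item If $f$ is saturated, the period is exactly $T_n$, and in the second alternative $x(t)=x_{n,\lambda}(t-\tilde t)$ for all large $t$.
\end{enumerate}
\end{theorem}

For the relay equation, a suitably normalized distance between consecutive zeros is an average of two such distances one delay later. Averaging of this kind underlies \cite{Sh,AB,NS}. For \eqref{eq_y} the rule may fail badly, because a solution may linger in the strip $|y|<1$, where we know little about $g$. The main step of the proof is a localized Lyapunov function that absorbs these failures (Lemma~\ref{l_lyap}). It shows that the zeros of a large solution become almost periodically spaced. A contraction argument then finishes the proof.

\subsection{Notation}

Fix $n\ge0$ and write $k'=k+2n$. Let $s_k=a$ for even $k$ and $s_k=1$ for odd $k$. Put
\[
p_k=\frac{s_{k+1}}{a+1},\quad P=LT_n,\quad I=\frac1a\int_{-1}^1(g-R)\,dy,\quad \theta_k=p_kP+(-1)^kI,\quad \rho=2t_0 .
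\]
Then $p_k+p_{k+1}=1$, $p_kp_{k+1}=1/T_0$ and $L=nP+P/T_0$. For a sequence $\psi$ define
\[
\bar\psi_k=p_k\psi_{k'}+p_{k+1}\psi_{k'+1},\qquad \A_k[\psi]=\sum_{j=k}^{k'-1}p_j\psi_j+\frac{\psi_{k'}}{T_0}.
\]
Direct calculation gives $\A_k[1]=n+1/T_0=L/P$ and
\begin{gather}
\A_{k+1}[\psi]-\A_k[\psi]=p_k(\bar\psi_k-\psi_k),\qquad
\overline{(\psi^2)}_k=(\bar\psi_k)^2+\frac{(\psi_{k'+1}-\psi_{k'})^2}{T_0},\label{id1}\\
\A_k[\psi]=\bar\xi_k-\xi_k\quad\text{if }\ p_j\psi_j=\xi_{j+1}-\xi_j\ \text{ for all }j.\label{id2}
\end{gather}

We call a continuous function on a half-line \emph{$n$-regular} if $P\ge P_0$ and its zeros form a sequence $z_k$ with
\begin{equation}\label{reg}
|z_{k+1}-z_k-\theta_k|\le L^{-2},\qquad (-1)^ky\ge1\ \text{ on }[z_k+\rho,z_{k+1}-\rho].
\end{equation}
The constant $P_0\ge1$ is fixed so large that \eqref{reg} implies
\begin{equation}\label{margin}
z_k+L-z_{k'}=P/T_0+O(1)\ge5\rho,\qquad z_{k'+1}-z_k-L=p_k^2P+O(1)\ge5\rho .
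\end{equation}
Note that $n\le L$ in this case. By \eqref{margin}, a regular solution satisfies, for large $k$,
\begin{equation}\label{slope}
\dot y(t)=(-1)^ks_{k+1}+O(\eps)\quad\text{for }|t-z_k|\le4\rho .
\end{equation}

\subsection{The balance of lengths}

Let $y$ be a solution of \eqref{eq_y} of index $n$, and let $k$ be large. By \eqref{interlace}, on $[z_{k'},z_{k'+1}]$ the function $|y|$ increases up to $z_k+L$ and then decreases. Hence
\[
J_k=\{t\in[z_k,z_{k+1}]:|y(t)|\ge1\}
\]
is an interval, possibly empty. Denote its length by $\ell_k$, and put
\begin{gather*}
\alpha_k=|J_{k'}\cap(J_{k-1}+L)|,\qquad \beta_k=|J_{k'}\cap(J_k+L)|,\\
\phi_k=\ell_{k'}-\alpha_k-\beta_k\ge0,\qquad \gamma_k=\ell_k-\beta_k-\alpha_{k+1}\ge0,\qquad d_k=p_{k+1}\beta_k-p_k\alpha_k .
\end{gather*}
Thus $\phi_k$ measures the part of $J_{k'}$ on which the delayed value lies in the strip. Let $b_{k'}=1$ if $\alpha_k\beta_k=0$, and $b_{k'}=0$ otherwise. Finally, put
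\begin{gather*}
w_k=\frac{\ell_k+t_0-(-1)^kI}{p_k},\qquad \hat\phi_k=\phi_k-\frac2{s_{k+1}},\qquad \hat\gamma_k=\gamma_k-\frac2{s_k},\\
\hat d_k=d_k-(-1)^kp_{k+1}\Bigl(I+\frac1a-1\Bigr).
\end{gather*}

\begin{lemma}\label{l_bal}
For all large $k$ the following holds.
\begin{itemize}
\item[\rm(a)] $p_k(\bar w_k-w_k)=p_k(\hat\phi_k+\hat\phi_{k+1})-\hat d_k+\hat d_{k+1}-\hat\gamma_k$.
\item[\rm(b)] $\ell_k\le CL$, $\gamma_k\le C$ and $|d_k|\le M\phi_k+1$. If $b_{k'}=1$, then $w_{k'}\le C(\phi_k+1)$.
\item[\rm(c)] If $b_{k-1}=b_k=b_{k'-1}=b_{k'}=b_{k'+1}=0$, then $\hat\phi_k$, $\hat\gamma_k$ and $\hat d_k$ are $O(\eps L)$.
\item[\rm(d)] If $b_j=0$ for $k-1\le j\le k'+1$, then the second condition in \eqref{reg} holds, and
\[
z_{k+1}-z_k=p_kw_k+(-1)^kI+O(\eps),\qquad \A_k[w]=L+O(\eps L).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $\beta_k=p_k(\ell_{k'}-\phi_k)+d_k$ and $\alpha_{k+1}=p_k(\ell_{k'+1}-\phi_{k+1})-d_{k+1}$. Substitute these into $\ell_k=\beta_k+\alpha_{k+1}+\gamma_k$, and use $p_kt_0=1/s_k$ and $(2p_k-1)t_0=(-1)^k(1/a-1)$.

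(b) The extreme values satisfy $|y(z_k+L)|\le M(z_k+L-z_{k'})\le ML$. On $J_k+L$ the solution is monotone with speed $s_k+O(\eps)$, and $\gamma_k$ is the time it spends there in the strip. This gives the first two bounds. Since $\int_{J_{k'}}\dot y\,dt=0$,
\begin{equation}\label{dk}
(a+1)d_k=s_k\beta_k-s_{k+1}\alpha_k=(-1)^k\int_{J'}\dot y\,dt+O(\eps L),
\end{equation}
where $J'=J_{k'}\setminus((J_{k-1}\cup J_k)+L)$ has measure $\phi_k$. This bounds $d_k$. If $\alpha_k\beta_k=0$, then $\alpha_k+\beta_k\le C|d_k|$, and the last claim follows.

(c) Suppose $b_{j-1}=b_j=0$. Then the interval $J_{j-2n-1}+L$ meets both $J_{j-1}$ and $J_j$, so it contains the gap between them. Hence $y$ crosses the strip at $z_j$ with speed $s_{j+1}+O(\eps)$. We use this for $j=k,k',k'+1$. The crossing at $z_{k'+1}$ gives $\hat\gamma_k=O(\eps)$. The ends of $J_{k'}$ lie in $J_{k-1}+L$ and $J_k+L$, so $J'-L$ is the gap between $J_{k-1}$ and $J_k$. Therefore $\hat\phi_k=O(\eps)$ and
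\[
\int_{J'}\dot y\,dt=\frac1{s_{k+1}}\int_{-1}^1g\,dy+O(\eps)=s_k\Bigl(I+\frac1a-1\Bigr)+O(\eps).
\]
Now \eqref{dk} gives $\hat d_k=O(\eps L)$.

(d) The crossing speeds found in (c) give the second condition in \eqref{reg}. They also give $z_{j+1}-z_j=\ell_j+t_0+O(\eps)$ for $k\le j\le k'$, which is the first formula. In particular $n\le CL$, by \eqref{interlace}. The integral of $g(y(t))$ over $[z_{k'}-L,z_{k'+1}-L]$ vanishes, and on this interval $y$ visits the strip only during the crossing at $z_k$. Writing $g=R+(g-R)$, we obtain
\[
s_{k+1}(z_k+L-z_{k'})-s_k(z_{k'+1}-L-z_k)+(-1)^ks_kI=O(\eps L).
\]
Thus $\bar z_k-z_k=L+(-1)^kp_{k+1}I+O(\eps L)$. On the other hand, \eqref{id2} gives $\bar z_k-z_k=\A_k[w]+(-1)^kp_{k+1}I+O(\eps L)$.
\end{proof}

\subsection{A solution of large amplitude becomes regular}

\begin{proposition}\label{pr_reg}
There is a constant $A_0$ with the following property. If a solution of \eqref{eq_y} has finitely many initial zeros and $\limsup|y|\ge A_0$, then it has an index $n$, it is eventually $n$-regular, and $P\ge c\limsup|y|$.
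\end{proposition}

If $|y|$ were eventually decreasing, its limit would be at most $1$ by \eqref{hyp}. So $y$ has an index $n$, on which we have no bound yet. Put $W=\limsup w_k$. Since $|\dot y|\le M$, we have $c\limsup|y|\le W\le CL$. By the choice of $A_0$ we may therefore assume that $W$ exceeds any given constant.

Choose $k_0$ so that Lemma~\ref{l_bal} holds and $|w_k|\le2W$ for $k\ge k_0-1$. Sums over $k$ below run over $k\ge k_0$. The symbol $o(1)$ refers to $m\to\infty$ for the given solution; it accounts for terms near $k_0$. For constants $0<\delta\le1/10$ and $B>0$, to be chosen, put
\begin{gather*}
\chi(w)=w+\delta w^2/W,\qquad \kappa_{m,k}=e^{-\delta|\lfloor(k-m)/2\rfloor|},\qquad W'=\tfrac14\min(p_0,p_1)W,\\
V_m=\sum_k\kappa_{m,k}\,p_k\bigl(\chi(w_k)-Bb_k\bigr),\\
\Omega_m=\sum_k\kappa_{m,k}b_{k'},\qquad
\Gamma_m=\sum_k\kappa_{m,k}\Bigl(b_{k'}\phi_k+\frac{(w_{k'+1}-w_{k'})^2}{W}\Bigr).
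\end{gather*}
Since $\chi(w_k)\ge w_k\ge-C$, we have $\limsup V_m\ge3W'$. Since $\chi(w_k)\le3W$ and the weights decay geometrically,
\begin{equation}\label{near}
V_m\ge W'/2\quad\Longrightarrow\quad w_k\ge cW\ \text{ for some $k$ with }|k-m|\le C .
\end{equation}

\begin{lemma}\label{l_lyap}
The constants $\delta$ and $B$ can be chosen so that, if $W$ exceeds a constant, then for all large $m$ with $V_m\ge W'$,
\[
\bar V_m-V_m\ge c(\Gamma_m+\Omega_m)-L^{-38}.
\]
\end{lemma}

\begin{proof}
Let $\psi=\chi(w)-Bb$, extended by zero for $k<k_0$. Then $V_m=\sum_{i\in\mathbb Z}e^{-\delta|i|}\bar\psi_{m+2i-2n}$. The bar commutes with even shifts, so
\[
\bar V_m-V_m=\sum_k\kappa_{m,k}p_k(\bar\psi_k-\psi_k)+o(1).
\]
By \eqref{id1} and convexity,
\[
\overline{\chi(w)}_k-\chi(w_k)\ge\chi'(w_k)(\bar w_k-w_k)+\frac{\delta}{T_0W}(w_{k'+1}-w_{k'})^2 .
\]
Put $G_k=\kappa_{m,k}\chi'(w_k)$. We have $|\chi'(w_k)-1|\le4\delta$, and neighbouring weights differ by a factor of at most $e^\delta$. Fix $\delta$, depending only on $M$, so that
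\[
\tfrac12\kappa_{m,k}\le G_{k-1},G_k\le2\kappa_{m,k},\qquad M|G_k-G_{k-1}|\le\tfrac14\kappa_{m,k}.
\]
Lemma~\ref{l_bal}(a) and summation by parts give
\[
\sum_kG_kp_k(\bar w_k-w_k)=\sum_k\Bigl[(p_kG_k+p_{k-1}G_{k-1})\hat\phi_k+(G_{k-1}-G_k)\hat d_k-G_k\hat\gamma_k\Bigr]+o(1).
\]
By Lemma~\ref{l_bal}(b), the bracket is always at least $\kappa_{m,k}(\phi_k/4-C)$. Together with Lemma~\ref{l_bal}(c), this shows that it is at least
\[
\kappa_{m,k}\Bigl(\tfrac14b_{k'}\phi_k-C(b_{k-1}+b_k)-C(b_{k'-1}+b_{k'}+b_{k'+1})-C\eps L\Bigr),
\]
where $C$ does not depend on $B$. Fix $B$ so that the term $B\sum_k\kappa_{m,k}p_kb_k$ of $\bar V_m-V_m$ outweighs the terms with $b_{k-1}+b_k$. For large $m$ we get
\begin{equation}\label{gain}
\bar V_m-V_m\ge c\Gamma_m-C\Omega_m-L^{-38}.
\end{equation}

Since $W$ is large, it remains to show that $\Gamma_m\ge cW\Omega_m$ when $V_m\ge W'$. We may assume $\Omega_m>0$. By \eqref{gain}, $\bar V_m\ge W'-C\ge W'/2$. So \eqref{near}, applied to $m'$ or $m'+1$, gives $k_1$ with $|k_1-m|\le C$ and $w_{k_1'}\ge cW$. Among the $k$ with $b_{k'}=1$, let $k_2$ have the largest weight $\kappa_*=\kappa_{m,k_2}$. Then $\Omega_m\le C\kappa_*$, and the sum of $1/\kappa_{m,k}$ over $k$ between $k_1$ and $k_2$ is at most $C/\kappa_*$. By Lemma~\ref{l_bal}(b) and the Cauchy--Schwarz inequality,
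\[
cW\le w_{k_2'}+|w_{k_1'}-w_{k_2'}|\le C+C\frac{\Gamma_m}{\kappa_*}+C\Bigl(\frac{W\Gamma_m}{\kappa_*}\Bigr)^{1/2}.
\]
For large $W$ this forces $\Gamma_m\ge cW\kappa_*\ge cW\Omega_m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr_reg}]
\emph{Step 1: an almost increasing quantity.} Put $H=4n+4$ and
\begin{gather*}
U_m=\max(V_m-W',0)\le CL,\qquad S_m=\A_m[U^2],\\
\Sigma_m=\sum_{j=m}^{m+H-1}\Bigl(U_j(\Gamma_j+\Omega_j)+(U_{j'+1}-U_{j'})^2\Bigr).
\end{gather*}
Among any $H+1$ consecutive large indices $j$, at most $CL$ have $U_j>0$. This is trivial for $n=0$. For $n\ge1$, each such $j$ is within distance $C$ of an index $k$ with $\ell_k\ge1$, by \eqref{near}, while any $2n$ consecutive $\ell_k$ add up to less than $L$.

Since $\bar U_j\ge\bar V_j-W'$ and $(\bar U_j)^2-U_j^2\ge2U_j(\bar U_j-U_j)$, Lemma~\ref{l_lyap} gives
\[
(\bar U_j)^2-U_j^2\ge cU_j(\Gamma_j+\Omega_j)-2L^{-38}U_j .
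\]
This is also true when $U_j=0$. Summing and using \eqref{id1}, we obtain for large $m$
\begin{equation}\label{Sm}
S_{m+H}-S_m\ge c\Sigma_m-L^{-35},\qquad S_j\ge S_m-L^{-35}\quad(m\le j\le m+H).
\end{equation}

\emph{Step 2: blocks with a small gain.} We claim that there is a number $S^*$, independent of $m$, with the following property. Let $m$ be large, $L^{-34}\le\mu\le L^{-11}$, $\Sigma_m\le\mu$ and $S_{m+H}\ge1$. Then
\begin{equation}\label{zone}
b_{m+4n}=0,\qquad |w_{m+4n}-P|\le CL^2\sqrt\mu,\qquad |S_{m+H}-S^*|\le CL^4\sqrt\mu .
\end{equation}

On $[m',m'+H]$ at most $CL$ increments of $U$ are nonzero, and each is at most $\sqrt\mu$ in modulus. So $U$ oscillates there by at most $CL\sqrt\mu$. Since $S_{m+H}\ge1$, some $U_j$ in this range is at least $cL^{-1/2}$. Hence all of them are at least $1/L$. It follows that $H\le CL$ and that $\Gamma_j+\Omega_j\le L\mu$ for $m'\le j<m+H$.

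As $\kappa_{j,j}=1$, we get $b_k=0$ and $|w_{k+1}-w_k|\le CL\sqrt\mu$ for $m+4n\le k\le m+6n+3$. Lemma~\ref{l_bal}(d) at $k=m+4n+1$, together with $\A_k[1]=L/P$, now gives $w_k=P+O(L^2\sqrt\mu)$ in this range. This proves the first two claims.

Let $j=m'$ and $Z=\sum_{i\in\mathbb Z}e^{-\delta|i|}$. Since the weights are geometric,
\[
\sum_k\kappa_{j,k}|w_{k'}-w_{j'}|\le C\sum_k\kappa_{j,k}|w_{k'+1}-w_{k'}|\le C\sqrt{W\Gamma_j}.
\]
Therefore $|V_{j'}-Z\chi(w_{j'})|\le C\sqrt{W\Gamma_j}+C\Omega_j+o(1)\le CL\sqrt\mu$. So $U=U^*+O(L^2\sqrt\mu)$ on $[m',m'+H]$, where $U^*=\max(Z\chi(P)-W',0)$. This gives the third claim with $S^*=(U^*)^2L/P$.

\emph{Step 3: all late blocks have a small gain.} Since $\limsup U_m\ge2W'$, there is a large $m_0$ with $S_{m_0}\ge3$. Put $m_i=m_0+iH$, and call $i$ \emph{quiet} if $\Sigma_{m_i}\le L^{-34}$. By \eqref{Sm} and \eqref{zone}:
\begin{itemize}
\item if $i$ is not quiet, then $S_{m_{i+1}}\ge S_{m_i}+L^{-35}$;
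\item if $i$ is quiet and $S_{m_i}\ge2$, then $S_{m_{i+1}}\ge S_{m_i}-L^{-35}$ and $|S_{m_{i+1}}-S^*|\le L^{-12}$.
\end{itemize}
The sequence $S$ is bounded, so infinitely many $i$ are quiet. After the first of them, induction gives $S_{m_i}\ge S^*-L^{-12}\ge2$. Looking ahead to the next quiet index gives $S_{m_i}\le S^*+2L^{-12}$.

By \eqref{Sm}, $\Sigma_{m_i}\le CL^{-12}$ for all large $i$. Hence $\Sigma_m\le L^{-11}$ and $S_m\ge1$ for all large $m$. Now \eqref{zone} with $\mu=L^{-11}$ shows that $b_k=0$ and $|w_k-P|\le L^{-3}$ for all large $k$. In particular $P\ge W-1\ge P_0$, and Lemma~\ref{l_bal}(d) gives \eqref{reg}.
\end{proof}

\subsection{Comparison of two regular solutions}

\begin{lemma}\label{l_lin}
Every bounded sequence $(\zeta_k)_{k\ge k_0}$ satisfies $\sup|\zeta_k|\le C(n+1)^3\sup|\A_k[\zeta]|$.
\end{lemma}

\begin{proof}
The case $n=0$ is trivial. Let $n\ge1$, $Y=\sup|\zeta_k|$, $r=\sup|\A_k[\zeta]|$ and $Q_k=\A_k[\zeta^2]$. Put $E_k=\sum_{j=k'}^{k'+2n-1}(\zeta_{j+1}-\zeta_j)^2$. By \eqref{id1}, $p_k|\bar\zeta_k-\zeta_k|\le2r$, and hence
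\[
Q_{k'}-Q_k\ge cE_k-8nrY .
\]
A weighted mean of $\zeta$ over $[k',k'+2n]$ has modulus at most $r$. So $|\zeta_j|\le r+\sqrt{2nE_k}$ there, and $Q_{k'}\le Cn(r^2+nE_k)$. It follows that $Q_k\le(1-cn^{-2})Q_{k'}+Cnr(Y+r)$. Taking suprema gives $Y^2\le C\sup Q_k\le Cn^3r(Y+r)$, which proves the lemma.
\end{proof}

The next lemma uses the smallness of $g'$ outside the strip, as Walther's contracting return maps do for slow oscillations \cite{Wa}. For $n\ge1$ there are also expanding directions, which Lemma~\ref{l_lin} controls.

\begin{lemma}\label{l_comp}
Let $y$ and $\tilde y$ be $n$-regular solutions with zeros $z_k$ and $\tilde z_k$. Then $\tilde z_k-z_k$ has a limit $\xi$, and $\tilde y(t+\xi)-y(t)\to0$ exponentially. If $\eps=0$, this difference vanishes for large $t$.
\end{lemma}

\begin{proof}
Put
\begin{gather*}
\xi_k=\tilde z_k-z_k,\qquad \zeta_k=(\xi_{k+1}-\xi_k)/p_k,\qquad h_k(t)=\tilde y(t+\xi_k)-y(t),\\
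D_k=\max_{[z_k,z_{k+1}]}|h_k|,\qquad X_k=\sup_{j\ge k}(|\zeta_j|+D_j)<\infty,\\
\Phi_k=\int_{z_{k'}-L}^{z_{k'+1}-L}\bigl|g(\tilde y(t+\xi_k))-g(y(t))\bigr|\,dt .
\end{gather*}
By \eqref{reg}, $|\xi_j-\xi_k|\le1$ for $|j-k|\le2n+1$. Also $|h_j-h_k|\le M|\xi_j-\xi_k|$.

Split $\Phi_k$ into an inner part, over $|t-z_k|\le\rho$, and the remaining outer part. In the outer part both arguments of $g$ lie on the same side of the strip. So this part is at most
\begin{equation}\label{outer}
C\eps L\,(D_k+D_{k-1}+|\zeta_{k-1}|).
\end{equation}
For $|t-z_k|\le\rho$ the two delayed values lie on the same side of the strip, by \eqref{margin}. Hence $|\dot h_k(t)|\le\eps|h_k(t-L)|$, where $t-L\in[z_{k-2n-1},z_{k-2n}]$. As $h_k(z_k)=0$,
\begin{equation}\label{inner}
\omega_k:=\max_{|t-z_k|\le\rho}|h_k(t)|\le C\eps LX_{k-2n-1}.
\end{equation}
By \eqref{slope} we may take $v=y(t)$ as the variable of integration in the inner part. This part is then at most
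\[
C\int_{\mathbb R}\operatorname{Var}\bigl(g;[v-\omega_k,v+\omega_k]\bigr)\,dv\le C\omega_k .
\]
Altogether $\Phi_k\le C\eps LX_{k-2n-1}$.

By the equation, $h_k$ oscillates on $[z_{k'},z_{k'+1}]$ by at most $\Phi_k$. By \eqref{slope} for $\tilde y$,
\[
(-1)^kh_k(z_{k'})=(s_{k+1}+O(\eps))(\xi_k-\xi_{k'}),\qquad
(-1)^kh_k(z_{k'+1})=(s_k+O(\eps))(\xi_{k'+1}-\xi_k).
\]
Subtracting these and using \eqref{id2}, we obtain the first of the inequalities
\begin{equation}\label{two}
|\A_k[\zeta]|\le\Phi_k+C\eps LX_k,\qquad D_{k'}\le\Phi_k+CL\sup_{j\ge k}|\zeta_j| .
\end{equation}
The second follows from $D_{k'}\le\Phi_k+2M|\xi_{k'}-\xi_k|$. Lemma~\ref{l_lin} now gives $\sup_{j\ge k}|\zeta_j|\le C\eps L^4X_{k-2n-1}$, and then $X_{k+2n}\le C\eps L^5X_{k-2n-1}$ for large $k$. So $X_k\to0$ geometrically, and $X_k=0$ for large $k$ if $\eps=0$. The lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{th_main}}

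\emph{Convergence and uniqueness.} Let $y$ be an $n$-regular solution. Apply Lemma~\ref{l_comp} to $\tilde y=y$ with $\tilde z_k=z_{k+2}$. We find that $z_{k+2}-z_k$ has a limit $T$ and that $y(t+T)-y(t)\to0$ exponentially. So $y(\cdot+jT)$ converges to a $T$-periodic function $y_*$, and $y-y_*\to0$ exponentially. If $\eps=0$, then eventually $y=y_*$.

Conditions \eqref{reg} and \eqref{slope} pass to the limit. The discontinuities of $g$ form a countable subset of the strip, so $y_*$ meets them only at countably many times. By dominated convergence, $y_*$ is a solution. By Lemma~\ref{l_comp} it is the only $n$-regular periodic solution, up to a shift.

\emph{Period and shape.} For $y_*$ all $b_k$ vanish, by \eqref{margin}, and $w_{k+2}=w_k$. Lemma~\ref{l_bal}(d) for two consecutive $k$ gives $w_k=P+O(\eps L)$. Hence
\begin{equation}\label{period}
z_{k+1}-z_k=\theta_k+O(\eps L),\qquad T=P+O(\eps L).
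\end{equation}
Let $z_0=0$. By \eqref{margin}, on $[0,P]$ the function $y_*(t-L)$ changes sign at $P/T_0+O(1)$ and at $P/T_0+p_0P+O(1)$. Up to $O(1)$, these are the corners of $Lx_n(t/L)$. Away from them $\dot y_*(t)=R(y_*(t-L))+O(\eps)$. So $y_*(t)=Lx_n(t/L)+O(1)$ on $[0,P]$.

\emph{Existence.} Let $\tau_0\ge2A_0$ be a large constant. Consider \eqref{eq_y} with the same $g$ and a delay $\tau\in[\tau_0,L]$; conditions \eqref{hyp} remain valid. Suppose that $y\le-1$ on $[t_1-\tau,t_1]$ and $y(t_1)=-1$. Then $y$ reaches $1$ at a time $t_2\le t_1+3$, and $y(t_1+\tau)\ge\tau/2$. Since $|\dot y|\le M$, we have $y>1$ on $(t_2,t_2+\tau]$. After that $y$ decreases to $1$, and the argument repeats with the opposite sign and speed $a$.

Thus the solution with initial function $-1$ has index $0$ and $\limsup|y|\ge\tau/2$. By Proposition~\ref{pr_reg} it converges to the unique $0$-regular periodic solution $y^\tau$, which we normalize by $z_0=0$. The period $T(\tau)$ is continuous. Indeed, if $\tau_i\to\tau$, the functions $y^{\tau_i}$ are uniformly Lipschitz. As above, every limit of a subsequence is a $0$-regular periodic solution for the delay $\tau$, and so equals $y^\tau$.

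If $n\le cL$ with $c$ small, then $\tau_0+nT(\tau_0)\le L$. So $\tau+nT(\tau)=L$ for some $\tau\in[\tau_0,L]$. We use the classical observation that $y^\tau$ then also solves the equation with delay $L$. As such it has index $n$, and it is $n$-regular by Proposition~\ref{pr_reg}. Put $x_{n,\lambda}(t)=y^\tau(Lt)/L$. This proves part 1.

\emph{The dichotomy.} Suppose that \eqref{small} fails for a sufficiently large $C$. By Proposition~\ref{pr_finite} we may assume $N<\infty$. By Propositions \ref{pr_zeros} and \ref{pr_reg}, $y$ is eventually $n$-regular with $n\le N/2$. Moreover, $P$ is so large that $n\le L/P$ lies in the range of part 1. Lemma~\ref{l_comp} and \eqref{period} give parts 2 and 3. \qed

\medskip
Let us indicate how the main theorem of \cite{PP} is recovered. A solution of \eqref{eq_relay} with $N<\infty$ initial zeros has $\limsup|x|>0$, by Proposition~\ref{pr_zeros}. Since $\lambda$ is arbitrary, Theorem~\ref{th_main} shows that it eventually coincides with a shift of $x_n$, where $n\le N/2$. For the zeros $z_{-2}=-\theta$, $z_{-1}=-\tau$, $z_0=0$ of \cite{PP}, only $n=0$ and $n=1$ are possible. If $n=1$, then \eqref{interlace} holds with $L=1$ for all $k\ge-2$, and so $\bar z_k=z_k+1$. Lemma~\ref{l_lin} applied to $(z_{k+1}-z_k)/p_k-T_1$ gives $\theta=T_1$ and $\tau=aT_1/(a+1)$. This is the exceptional pair of \cite{PP}.

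\section{Solutions of equation (\ref{eq_x}) with a restricted number of initial zeros}\label{sec_few}

\begin{theorem}\label{th_few}
Let $f\in C^1(0,\infty)$ satisfy {\rm(A)}, {\rm(B)} and $f'(1)<0$. There is $c>0$ such that, for all large $\lambda$, every solution of \eqref{eq_x} whose initial function has $N\le c\lambda/K^2$ zeros converges exponentially to a shift of some $x_{n,\lambda}$ with $n\le N/2$. If $f$ is saturated, it coincides with this shift after a finite time.
\end{theorem}

The proof uses the positivity of even exterior powers of a linear equation with negative feedback. This is due to Mallet-Paret and Nussbaum \cite{MN}, who derived from it lower bounds for Floquet multipliers by comparison with constant coefficients. Our coefficient is not periodic, so we argue directly with determinants.

\begin{proof}
By Theorem~\ref{th_main} it suffices to exclude \eqref{small}. Suppose that it holds. We have $c\min(|v|,1)\le|f(e^v)|\le C|v|$, with constants depending on $f$. So, after a shift of time, $x$ is a bounded solution of
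\begin{equation}\label{eq_lin}
\dot h=-q(t)h(t-1),\qquad q_0:=c\lambda/K\le q(t)\le q_1:=C\lambda,
\end{equation}
with continuous $q$. By Proposition~\ref{pr_zeros} we may also assume that $x\in C^1[-1,0]$ has at most $N+1$ zeros there. They are simple by \eqref{interlace}. Hence there is $\delta>0$ with the following property: if $h$ solves \eqref{eq_lin} and $\|h\|_{C^1[-1,0]}\le\delta$, then $x+h$ changes sign at most $N+2$ times on every unit interval.

If $N\le c\lambda/K^2$ with $c$ small, and $\lambda$ is large, there is an even $m$ with
\begin{equation}\label{choice}
\max(N+4,\ln q_0)\le m<\frac{q_0^2}{128\,q_1}.
\end{equation}
For solutions $h_1,\dots,h_r$ of \eqref{eq_lin} and points $0\le\tau_1\le\dots\le\tau_r\le1$ put
\[
\mathcal D_j(\tau_1,\dots,\tau_r)=\det\bigl(h_i(j-1+\tau_l)\bigr)_{i,l=1}^r,\qquad j=0,1,\dots
\]
Let $\Delta_r(j)$ be the supremum of $|\mathcal D_j|$ over all such points and all solutions with $\|h_i\|_{C^1[-1,0]}\le1$. Below, ``const'' denotes positive numbers independent of $j$. We derive three incompatible estimates.

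\emph{First estimate.} Let $r\ge N+4$, $\|h_i\|_{C^1[-1,0]}\le1$, $\mathcal D_j\ne0$ and $A=1+\sup|x|$. By Cramer's rule there is $h=\sum c_ih_i$ with
\[
h(j-1+\tau_l)=(-1)^lA,\qquad |c_i|\le rA\,\Delta_{r-1}(j)/|\mathcal D_j| .
\]
Then $x+h$ changes sign at least $N+3$ times on $[j-1,j]$, so $\sum|c_i|>\delta$. Thus $\Delta_r(j)\le r^2A\delta^{-1}\Delta_{r-1}(j)$, and
\begin{equation}\label{est1}
\Delta_{2m}(j)\le\mathrm{const}\cdot\Delta_m(j).
\end{equation}

\emph{Second estimate.} We have $h(j+\tau)=h(j)-\int_0^\tau q(j+v)h(j-1+v)\,dv$. In $\mathcal D_{j+1}$, subtract from each column the preceding one, and expand the first column by this formula. For even $r$ we get
\begin{equation}\label{compound}
\begin{split}
\mathcal D_{j+1}(\tau_1,\dots,\tau_r)={}&\int_{\tau_1}^{\tau_2}\!dv_2\cdots\int_{\tau_{r-1}}^{\tau_r}\!dv_r\ \prod_{l=2}^rq(j+v_l)\\
&\times\Bigl(\mathcal D_j(v_2,\dots,v_r,1)+\int_0^{\tau_1}q(j+v_1)\,\mathcal D_j(v_1,\dots,v_r)\,dv_1\Bigr).
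\end{split}
\end{equation}
By the inequality between the arithmetic and geometric means, $\Delta_m$ grows in one step by a factor of at most $(q_1/(m-1))^{m-1}+(q_1/m)^m$. Since $2\le m\le q_1$, this is at most $(2q_1/m)^m$. Hence
\begin{equation}\label{est2}
\Delta_m(j)\le\mathrm{const}\cdot(2q_1/m)^{mj}.
\end{equation}

\emph{Third estimate.} Let $\nu=-\omega\cot\omega+i\omega$, where $\omega$ runs over $(2\pi l+\pi/2,\,2\pi l+\pi)$. Then $-\nu e^\nu$ is real and takes every value in $(2\pi l+\pi/2,\infty)$. Since $q_0>2\pi m$, the values $l=0,\dots,m-1$ and complex conjugation give $2m$ distinct roots $\nu_i$ of $\nu=-q_0e^{-\nu}$. They satisfy $|\operatorname{Im}\nu_i|\le2\pi m$ and $0<\operatorname{Re}\nu_i\le\ln q_0\le m$. So $|e^{\nu_i}|=q_0/|\nu_i|\ge q_0/(8m)$.

Let $\mathcal D_j^0$ be the determinant of order $2m$ built from the functions $e^{\nu_it}$. It satisfies \eqref{compound} with $q\equiv q_0$, and $\mathcal D^0_j=\mathcal D^0_0\prod_ie^{j\nu_i}\not\equiv0$. Let $\mathcal D_j$ be built from the solutions of \eqref{eq_lin} with initial functions $(t+1)^{i-1}$, $1\le i\le2m$. Then $\mathcal D_0=\prod_{i<l}(\tau_l-\tau_i)$. Since $\mathcal D^0_0$ is entire and antisymmetric, $|\mathcal D_0^0|\le\mathrm{const}\cdot\mathcal D_0$. By \eqref{compound} and $q\ge q_0$, the inequality $|\mathcal D_j^0|\le\mathrm{const}\cdot\mathcal D_j$ holds for all $j$ with the same constant. Therefore
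\begin{equation}\label{est3}
\Delta_{2m}(j)\ge\mathrm{const}\cdot\Bigl(\frac{q_0}{8m}\Bigr)^{2mj}.
\end{equation}

Letting $j\to\infty$ in \eqref{est1}, \eqref{est2} and \eqref{est3} gives $q_0^2/(64m^2)\le2q_1/m$. This contradicts \eqref{choice}.
\end{proof}

\section{Instability of the periodic solutions of equation (\ref{eq_x}) with a ``short'' period}\label{sec_unst}

\begin{theorem}\label{th_unst}
Let $f$ satisfy {\rm(A)} and {\rm(B)}, and let $\lambda$ be large. Then all the cycles $x_{n,\lambda}$ of Theorem~\ref{th_main} with $n\ge1$ are orbitally unstable. Suppose in addition that $f\in C^1(0,\infty)$ and that the zeros of $f'$ are isolated. Then the initial functions attracted by these cycles form a meagre set, both in $C[-1,0]$ and in $C^1[-1,0]$.
\end{theorem}

Both claims follow from the fact that adding a small constant destroys regularity.

\begin{lemma}\label{l_unst}
Let $n\ge1$, and let $y$ be an $n$-regular solution, with its zeros numbered so that $z_0$ is sufficiently late. Put $t_*=z_0-2\rho$, and let $0<\mu\le L^{-3}$. Let $\tilde y$ be an $M$-Lipschitz function that solves \eqref{eq_y} for $t\ge t_*$ and satisfies
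\[
|\tilde y-y-\mu|\le L^{-40}\mu\quad\text{on }[t_*-L,t_*].
\]
Then $\tilde y$ is not $n$-regular on $[t_*-L,\infty)$.
\end{lemma}

\begin{proof}
Suppose that it is, and use the notation of Lemma~\ref{l_comp}. Between consecutive zeros $y$ has a single extremum. So \eqref{slope} gives $|y|\ge3/2$ at distance at least $\rho$ from the zeros. By \eqref{margin}, for $|t-z_0|\le2\rho$ both delayed values lie on the same side of the strip. Hence $\tilde y-y=\mu(1+O(L^{-40}))$ up to the time $z_0+2\rho$. With \eqref{slope}, this gives
\begin{equation}\label{kick}
\xi_k=-\frac{(-1)^k\mu}{s_{k+1}}\bigl(1+O(L^{-40})\bigr),\qquad \omega_k\le CL^{-40}\mu\qquad(-2n\le k\le0).
\end{equation}
For these $k$ we also have $|h_k|\le C\mu$ on $[z_0-L,z_0]$. In particular $D_k\le C\mu$ for $-2n\le k<0$.

Put $X=X_{-2n}$. We claim that $\Phi_k\le CL^{-39}(X+\mu)$ for all $k\ge-2n$. For the inner part use \eqref{kick} if $k\le0$ and \eqref{inner} if $k\ge1$. For the outer part use \eqref{outer}; when $k=-2n$, the terms with index $k-1$ are replaced by $C\mu$.

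The inequalities \eqref{two} hold for $k\ge-2n$, since they use the equation for $\tilde y$ only after $t_*$. By Lemma~\ref{l_lin},
\[
\sup_{k\ge-2n}|\zeta_k|\le CL^{-36}(X+\mu),\qquad \sup_{k\ge0}D_k\le CL^{-35}(X+\mu).
\]
It follows that $X\le C\mu$, and then $|\xi_0-\xi_{-1}|\le CL^{-36}\mu$. This contradicts \eqref{kick}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_unst}]
Let $y_*$ be the $n$-regular cycle, $n\ge1$. We say that a solution $y$ \emph{stays close} after $t_1$ if, for every $t\ge t_1$, its restriction to $[t-L,t]$ is within $L^{-3}$ of a shift of $y_*$.

Such a solution is $n$-regular on $[t_1,\infty)$. Indeed, $|y_*|\ge3/2$ at distance at least $\rho$ from its zeros. So, by \eqref{margin}, $|y(t)|\le1$ implies $|y(t-L)|\ge1$. Thus $y$ crosses the strip monotonically, with speed $1+O(\eps)$ or $a+O(\eps)$. Since $L>P$, an interval of length $L$ that starts at a zero contains the next zero. By \eqref{period}, the distance between them is $\theta_k+O(L^{-3})$.

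Suppose that $y_*$ is orbitally stable. For small $\mu>0$, the solution with initial function $y_*+\mu$ on $[t_*-L,t_*]$ stays close after $t_*$. Its initial function also crosses the strip at the above speeds. So it is $n$-regular on $[t_*-L,\infty)$, contrary to Lemma~\ref{l_unst}.

For the second claim, let $\mathcal F_{n,j}$ be the set of initial functions whose solutions stay close to the $n$-regular cycle after the time $j\in\mathbb N$. These sets are closed, and their union contains the set in question. It suffices to show that they have no interior points in either space.

Otherwise the interior of some $\mathcal F_{n,j}$ contains a nonconstant polynomial $\varphi$. Its solution $y$ is piecewise strictly monotone, so the coefficient of the variational equation
\[
\dot h=g'(y(t-L))\,h(t-L)
\]
is nonzero almost everywhere. On any bounded interval, the products of this coefficient with continuous functions vanishing at the ends are therefore dense in $L^1$. Hence the solution operator over a time at most $L$ has dense range in $C[-L,0]$. By composition, the same holds over any time.

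Choose a late $t_*>j+L$ as in Lemma~\ref{l_unst}. By density there is a polynomial $h_0$ whose variational solution satisfies $|h-1|\le L^{-40}/2$ on $[t_*-L,t_*]$. The solution with initial function $\varphi+\mu h_0$ equals $y+\mu h+o(\mu)$ there. For small $\mu>0$ it satisfies the assumptions of Lemma~\ref{l_unst}. But it is $n$-regular after the time $j$, because $\varphi+\mu h_0\in\mathcal F_{n,j}$. This is a contradiction.
\end{proof}

Theorems \ref{th_few} and \ref{th_unst} give a partial counterpart, for non-monotone feedback, of the rarity of rapid oscillations \cite{MW}.

\begin{corollary}
Let $f\in C^1(0,\infty)$ satisfy {\rm(A)}, {\rm(B)} and $f'(1)<0$, let the zeros of $f'$ be isolated, and let $\lambda$ be large. Consider the open subset of $C^1[-1,0]$ of functions with at most $c\lambda/\ln^2\lambda$ zeros, all of them simple. For all initial functions in this set outside a meagre subset, the solution of \eqref{eq_x} converges to a shift of $x_{0,\lambda}$.
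\end{corollary}

\section{Conclusion}

For large $\lambda$ and under conditions (A) and (B), the classification known for the relay equation \eqref{eq_relay} extends to the generalized Hutchinson equation. A solution with finitely many initial zeros and $\limsup|\ln u|>CK$ converges to one of the cycles $e^{\lambda x_{n,\lambda}}$, and the cycles with a period shorter than the delay are unstable. For $f\in C^1$ with $f'(1)<0$, the amplitude condition is not needed if the initial function has at most $c\lambda/K^2$ zeros.

For saturated Lipschitz $f$, the range $n\le c\lambda$ has the right order. Indeed, let $f$ be locally Lipschitz, and let $x$ be a periodic solution of \eqref{eq_x} of index $n\ge1$. The maxima $A_k$ of $|x|$ on $[z_k,z_{k+1}]$ satisfy $A_{k+2n}\le C\lambda(z_{k+1}-z_k)A_k$. Multiplying over a period, we see that the geometric mean of the gaps $z_{k+1}-z_k$ is at least $1/(C\lambda)$. Their arithmetic mean is less than $1/(2n)$, so $n\le C\lambda$.

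We do not know whether the logarithms can be removed for unsaturated $f$. Nor do we describe the solutions that satisfy \eqref{small}.

\end{document}
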